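\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\Top}{\mathit{top}}
\newcommand{\own}{\mathit{own}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\may}[1]{\langle #1\rangle}

\begin{document}

\title{Certificate size versus fixpoint alternation in $\mu$-calculus checkers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We bound the size of certificates for $\mu$-calculus model checking whose
checker uses fewer fixpoint alternations than the property. A certificate here
is any encoding of a labelling of the states. A checker is a $\mu$-calculus
formula with arbitrary tests on the labels of one state or of two adjacent
states, and it must be sound on all finite transition systems. For fixed
$h>a\geq0$ and $k\geq1$ we give a formula with priorities $0,\dots,2h$, with $k$
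diamonds and of length $8h+4k$, for which every checker with priorities
$0,\dots,2a$ and size $n^{o(1)}$ needs $(1-a/h-o(1))\,kn\log n$ bits on
$n$-state systems of unbounded branching. Conversely,
$(1-a/h+o(1))\,|\phi|\,n\log n$ bits suffice for every fixed formula $\phi$ with
priorities $0,\dots,2h$. A winning strategy takes $(1+o(1))\,kn\log n$ bits and
can be checked with $a=1$. For such checkers of bounded alternation, strategies
are therefore worst-case optimal certificates, including the leading constant.
\end{abstract}

\section{Introduction}

We prove a trade-off between the length of a certificate for $\mu$-calculus
model checking and the number of fixpoint alternations used to check it.

Hofmann and Rue{\ss}~\cite{HR} certify a formula $\phi$ on a system with $n$
states by a positional winning strategy in the associated parity game. They
compute the strategy in space $O(n^2|\phi|^2)$, and their checker searches it
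for a cycle whose largest priority is odd. Written compactly, the strategy takes
about $kn\log n$ bits, where $k$ is the number of diamonds in $\phi$. In return,
a property of arbitrary alternation depth is replaced by a test of constant
alternation depth. We ask whether a shorter certificate can achieve the same.

The question needs a restriction on the checker. According to recent preprints,
parity games can be solved in polynomial time, of high degree (see~\cite{Comin}
and its references), so a general polynomial-time checker needs no certificate.
We let the checker be a $\mu$-calculus formula itself. The certificate is
decoded, in any way that does not consult the transition system, into one label
per state. The checker may apply arbitrary predicates to the label of a state
and to the two labels at the ends of a transition. It must be sound for every
labelling of every finite system; in particular, it cannot take on trust that
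labels are distinct. We say that it has \emph{level} $a$ if its priorities lie
in $\{0,\dots,2a\}$. The level is about half the alternation depth, and so
governs the exponent in the running time of fixpoint iteration. The test
of~\cite{HR} can be expressed at level~$1$.

Our main result, Theorem~\ref{thm:lower}, concerns explicit formulas of level
$h$ with $k$ diamonds. For fixed $h$, every checker of level $a<h$ and size
$n^{o(1)}$ needs
\[
 (1-a/h-o(1))\,kn\log n
\]
bits on some system with $n$ states. At level $h$ the empty certificate
suffices. Thus saving a single level already costs a constant fraction of a
winning strategy, and the fraction tends to $1$ when $a$ is fixed and $h$ grows.
Theorem~\ref{thm:upper} gives an upper bound with the same factor $1-a/h$, which
for $k\geq h$ matches the lower bound up to an absolute constant. The hard
systems have unbounded branching; we make no claim for bounded branching.

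Earlier lower bounds treat two extreme cases. For the empty certificate there is
the strictness of the alternation hierarchy, due to Bradfield~\cite{Bradfield},
Lenzi~\cite{Lenzi} and Arnold~\cite{Arnold}. At the other extreme are checkers
that test only local conditions, as for Namjoshi's certificates~\cite{Namjoshi}
and for progress measures~\cite{Jurdzinski,JL}. Czerwi\'nski et al.~\cite{CDF}
bound the size of the universal trees in which such measures take their values.
For verifiers of constant radius, properties such as being a spanning tree need
$\Omega(\log n)$ bits per vertex~\cite{GS} and $\Omega(n\log n)$ bits in
total~\cite{FH}. Ajtai and Fagin~\cite{AF} show that a fixed number of bits per
vertex does not make directed reachability first-order checkable, and Janin and
Lenzi~\cite{JaninLenzi} compare set quantifiers with the first levels of the
alternation hierarchy.

Our checkers have both a certificate and nested fixpoints, and we know of no
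earlier bound on certificate size in this situation. From~\cite{AF} we borrow
the idea of hiding useful transitions among transitions that undo progress. The
main new step turns the checker's own progress measure into a system on which it
errs. As a by-product, we obtain an elementary proof that the alternation
hierarchy is infinite, with counterexamples of polynomial size at each fixed
level.

Section~\ref{sec:syntax} defines checkers and certificate size.
Section~\ref{sec:games} recalls progress measures and proves the upper bounds,
and Section~\ref{sec:lower} proves the lower bound. The only results used
without proof are positional determinacy and the game semantics of the
$\mu$-calculus.

\section{Syntax and Semantics}\label{sec:syntax}

A transition system $T$ has a finite set $S$ of states, a relation
$\xrightarrow{\alpha}$ on $S$ for each action $\alpha$, and a set of true
propositions at each state. The relations need not be total. Formulas are the
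closed expressions of the grammar
\[
 \phi ::= X \mid P \mid \neg P \mid \may{\alpha}\phi \mid [\alpha]\phi \mid
 \phi\wedge\phi \mid \phi\vee\phi \mid \mu X.\phi \mid \nu X.\phi ,
\]
with the usual meaning of $T,s\models\phi$. The length $|\phi|$ is the number of
nodes in the syntax tree. Logarithms are binary.

A bounded infinite sequence of priorities is \emph{even} if the largest number
occurring infinitely often in it is even. In a parity game, proponent wins an
infinite play if its sequence of priorities is even, and a player who cannot
move loses. Proponent has a single positional strategy that wins from her whole
winning set~\cite{EJ}.

We present checkers as graphs, like the parity formulas of~\cite{KMV}, so that
subformulas can be shared.

\begin{definition}
A \emph{formula graph} $\psi$ over a possibly infinite set $\Lambda$ of labels
consists of a finite set $Q$ of nodes, an initial node $q_0$, and priorities
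$\Omega:Q\to\Nat$. Each node is one of the following:
\begin{itemize}
\item a \emph{test}, that is, a predicate on a label and a set of propositions;
\item $\bigvee Q'$ or $\bigwedge Q'$ with $Q'\subseteq Q$, the empty cases being
  $\false$ and $\true$;
\item a \emph{diamond} $\may{\alpha,R}q'$ or a \emph{box} $[\alpha,R]q'$ with
  $q'\in Q$ and $R\subseteq\Lambda\times\Lambda$.
\end{itemize}
Its \emph{size} is $|Q|$. It has \emph{level} $a$ if all priorities are at most
$2a$.
\end{definition}

For a labelling $\lambda:S\to\Lambda$, the game $G(T,\lambda,\psi)$ has
positions $(s,q)$ of priority $\Omega(q)$. At a test the play ends, and
proponent wins if the test holds at $s$. She moves at disjunctions and diamonds,
and opponent moves at conjunctions and boxes. From $\bigvee Q'$ and
$\bigwedge Q'$ the moves lead to $(s,q')$ with $q'\in Q'$. From a diamond or box
they lead to $(t,q')$ with $s\xrightarrow{\alpha}t$ and
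$(\lambda(s),\lambda(t))\in R$. We write $T,\lambda,s\models\psi$ if proponent
wins from $(s,q_0)$.

A formula becomes a formula graph that ignores the labels if we regard a binder
as the one-element conjunction of its body, and a variable as that of its
binder. Give $\mu$-binders odd priorities, $\nu$-binders even priorities and all
other nodes priority $0$. Require the binder of $X$ to have at least the
priority of each fixpoint subformula in which $X$ is free. The game then defines
the usual semantics~\cite{EJ,KMV}. The formula has level $h$ if this can be done
with priorities at most $2h$.

\begin{definition}
A formula graph $\psi$ is a \emph{checker} for $\phi$ if
$T,\lambda,s\models\psi$ implies $T,s\models\phi$ for all $T$, $\lambda$ and
$s$. The \emph{certificate size} $\cert(\phi,\psi,n)$ is the least $b\geq0$ for
which there is a set $L$ of at most $2^b$ labellings of $\{1,\dots,n\}$ with the
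following property: whenever $T$ has these states and $T,s\models\phi$, some
$\lambda\in L$ satisfies $T,\lambda,s\models\psi$. It is infinite if there is no
such $b$.
\end{definition}

A certificate is an index into $L$. It may therefore be compressed in any way,
and information that is the same for all systems, such as the name of each
state, is free. Neither the decoding nor the tests need be computable.

\section{Parity Games}\label{sec:games}

\subsection{Progress measures}

Vectors $c=(c_a,\dots,c_1)\in\Nat^a$ are ordered lexicographically, and we write
$c|_\ell=(c_a,\dots,c_{\ell+1})$. For $0\leq p\leq2a$ define
\[
 c\sqsupseteq_p d \quad\text{iff}\quad
 c|_{\lfloor p/2\rfloor}\geq d|_{\lfloor p/2\rfloor},
 \text{ strictly if $p$ is odd.}
\]
These relations have two basic properties.
\begin{description}
\item[(P1)] If $c\sqsupseteq_p d\sqsupseteq_{p'}e$ then
  $c\sqsupseteq_{\max(p,p')}e$.
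\item[(P2)] If $d_0\sqsupseteq_{p_0}d_1\sqsupseteq_{p_1}d_2\cdots$ is an
  infinite chain of vectors, then $p_0,p_1,\dots$ is even.
\end{description}
The first holds because truncation is monotone. If the second failed, some
truncation would eventually never increase and would decrease infinitely often.

A \emph{measure} for a game with priorities at most $2a$ is a triple
$(W,\sigma,r)$. Here $W$ is a set of positions, $\sigma$ chooses a move at each
of proponent's positions in $W$, and $r:W\to\Nat^a$. We require that $W$
contains no failed test, and that every move $v\to w$ from $v\in W$ consistent
with $\sigma$ satisfies
\[
 w\in W\quad\text{and}\quad r(v)\sqsupseteq_{\Omega(v)}r(w).
\]
All moves of opponent count as consistent. By (P2), $\sigma$ wins from every
position in $W$. The converse is also standard~\cite{EJ,Jurdzinski}.

\begin{lemma}\label{lem:measure}
A game with $V$ positions and priorities at most $2a$ has a measure in which $W$
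is proponent's winning set and $r$ takes values in $\{0,\dots,V\}^a$.
\end{lemma}
\begin{proof}
Take a positional strategy $\sigma$ winning from $W$. Let $r_\ell(v)$ be the
largest number of occurrences of priority $2\ell-1$ on a path from $v$ that is
consistent with $\sigma$ and has no larger priority, or $0$ if there is no such
path. No position of priority $2\ell-1$ repeats on such a path, since opponent
could repeat the cycle forever. Hence $r_\ell(v)\leq V$. For a consistent move
$v\to w$ with $\Omega(v)\leq2\ell-1$ we have $r_\ell(v)\geq r_\ell(w)$, strictly
if $\Omega(v)=2\ell-1$. \qed
\end{proof}

\subsection{Certification with winning strategies}

We first place the certificates of~\cite{HR} in our setting.

\begin{proposition}\label{prop:strategy}
A formula $\phi$ of level $h$ with $k$ diamonds has a checker $\psi$ of level
$1$ and size $O((h+1)|\phi|)$ with $\cert(\phi,\psi,n)\leq kn\log n+|\phi|n$.
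\end{proposition}
\begin{proof}
A label consists of a name in $\Nat$, a selected name for each diamond, and a
selected disjunct for each disjunction. For a diamond $q$, let $R_q$ relate two
labels if the first selects at $q$ the name of the second. In the graph of
$\phi$, replace each diamond $q=\may{\alpha}q'$ by
\[
 \may{\alpha,R_q}\true\ \wedge\ [\alpha,R_q]q' .
\]
Replace each $q_1\vee q_2$ by $(\tau_1\wedge q_1)\vee(\tau_2\wedge q_2)$, where
$\tau_i$ tests that $q_i$ is selected.

The checker consists of copies $0,\dots,h$ of this graph and starts in copy $0$.
There all priorities are $0$, and at a binder of original priority $2\ell-1$
opponent may pass to the same node in copy $\ell$. In copy $\ell\geq1$, nodes of
priority above $2\ell-1$ become $\true$, nodes of priority $2\ell-1$ get priority
$1$, and the others get priority $0$.

Consider the plays for $\phi$ that take the selected disjuncts and follow $R_q$
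at each diamond $q$. The checker accepts exactly if none of them reaches a
failed test or a diamond without an $R_q$-successor, and all infinite ones are
even. This implies $\phi$, even when names are repeated. Conversely, naming each
state by itself and selecting according to a positional winning strategy gives
an accepted labelling. At most $(n^k2^{|\phi|})^n$ labellings arise in this way.
\qed
\end{proof}

\subsection{Certification with partial measures}

A checker of level $a$ can take care of $a$ odd priorities by itself. The
certificate then only has to supply the $h-a$ cheapest coordinates of a measure.
We encode them by weight, following the idea of alphabetic codes~\cite{GM} and
of the succinct measures of Jurdzi\'nski and Lazi\'c~\cite{JL}.

\begin{theorem}\label{thm:upper}
Let $h>a\geq0$. Every formula $\phi$ of level $h$ has a checker $\psi$ of level
$a$ and size $O((a+1)|\phi|)$ such that, for $V=n|\phi|\geq4$,
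\[
 \cert(\phi,\psi,n)\leq(1-a/h)\,V\log V+O(hV\log\log V).
\]
\end{theorem}
\begin{proof}
Say that $p'$ \emph{raises} $p$ if $p'=p$, or if $p'$ is odd and larger than
$p$. A sequence that can be raised termwise to an even sequence is itself even.

\emph{The checker.} A label consists of a set $B\subseteq\{1,\dots,h\}$ of size
$h-a$ and a rational number for each $\ell\in B$ and each node of $\phi$. A
labelling thus attaches numbers $t_\ell(v)$ to the positions $v$ of the game for
$\phi$. Call $p\leq2h$ \emph{admissible} for a move $v\to w$ if the two labels
have the same $B$, $p$ raises $\Omega(v)$, and for all $\ell\in B$
\[
 t_\ell(v)\geq t_\ell(w)\text{ if }p<2\ell-1,\qquad
 t_\ell(v)>t_\ell(w)\text{ if }p=2\ell-1 .
\]
The \emph{weight} of the move is the least admissible $p$, if there is one. Let
$\kappa_B(p)$ count the numbers $j\in\{1,\dots,p\}$ with
$\lceil j/2\rceil\notin B$. The function $\kappa_B$ is monotone and at most $2a$.
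It is odd exactly at the numbers $2\ell-1$ with $\ell\notin B$.

The checker simulates the game for $\phi$. Proponent loses when a move has no
weight, and a move of weight $p$ is given priority $\kappa_B(p)$. To express
this, set all old priorities to $0$. For each node $q'$ and $\pi\leq2a$ add a
node $q'_\pi$ of priority $\pi$ with sole successor $q'$. Replace a diamond or
box with successor $q'$ by
\[
 \textstyle\bigvee_\pi\may{\alpha,R_\pi}q'_\pi
 \qquad\text{or}\qquad
 [\alpha,R_\bot]\false\wedge\bigwedge_\pi[\alpha,R_\pi]q'_\pi ,
\]
respectively. Here $R_\pi$ contains the pairs of labels for which this move gets
priority $\pi$, and $R_\bot$ those for which it has no weight. At other nodes
replace each successor $q'$ by $\bigvee_\pi(\tau_\pi\wedge q'_\pi)$, with the
corresponding tests $\tau_\pi$. The size and level are as claimed.

\emph{Soundness.} Take an infinite play for $\phi$ in which all moves have
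weights and the images of the weights under $\kappa_B$ form an even sequence. If
the largest recurring weight were $2\ell-1$, then $\ell\in B$. So $t_\ell$ would
eventually never increase and would decrease infinitely often, which is
impossible in a finite game. The weights therefore form an even sequence, and so
do the original priorities. Hence a winning strategy for $\psi$ yields one for
$\phi$.

\emph{The certificate.} Take a measure $(W,\sigma,r)$ for $\phi$ from
Lemma~\ref{lem:measure}. For $v\in W$, let $n_\ell$ be the number of $v'\in W$
with $r(v')|_\ell=r(v)|_\ell$. For $\ell\geq1$, let $e_\ell$ count those among
them with $r_\ell(v')<r_\ell(v)$. Put
$j_\ell(v)=\lceil\log(n_\ell/n_{\ell-1})\rceil$, and let $t_\ell(v)$ be the least
multiple of $2^{-j_\ell(v)}$ in the interval
\[
 [\,e_\ell/n_\ell,\ (e_\ell+n_{\ell-1})/n_\ell\,)\ \subseteq\ [0,1).
\]
The interval is long enough to contain one. If $r(v)|_\ell=r(w)|_\ell$, then
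$t_\ell(v)$ and $t_\ell(w)$ compare exactly as $r_\ell(v)$ and $r_\ell(w)$ do.
Outside $W$ put $j_\ell=t_\ell=0$.

By telescoping, $\sum_\ell j_\ell(v)\leq\log V+h$. Let $B$ consist of the $h-a$
indices with the smallest sums $\sum_vj_\ell(v)$. The numerators of the
$t_\ell(v)$ with $\ell\in B$ then take at most $(1-a/h)V(\log V+h)$ bits. The set
$B$ and the exponents take $O(hV\log\log V)$ bits.

\emph{Acceptance.} Let $v\to w$ be a move from $W$ consistent with $\sigma$. Let
$\ell$ be the largest index at which $r(v)$ and $r(w)$ differ, or $0$ if they
are equal, and put $p=\max(\Omega(v),2\ell-1)$. Then $p$ raises $\Omega(v)$, we
have $r(v)\sqsupseteq_pr(w)$, and the two vectors agree at all indices $\ell'$
with $2\ell'-1>p$. So $p$ is admissible, and it raises the weight of the move.
Along an infinite play the numbers $p$ form an even sequence by (P2). Hence so
do the weights and their images under $\kappa_B$, and proponent wins by
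following $\sigma$. \qed
\end{proof}

\section{Lower bounds via counter systems}\label{sec:lower}

\subsection{Counter systems}

We use the actions $1,\dots,2h$ and $\alpha_1,\dots,\alpha_k$, and no
propositions. The formula
\[
 \phi_{h,k}=\nu X_{2h}.\,\mu X_{2h-1}\dots\mu X_1.\,\nu X_0.\
 \bigwedge_{p=1}^{2h}[p]X_p\ \wedge\
 \bigwedge_{i=1}^{k}[\alpha_i]\may{\alpha_i}X_0
\]
has level $h$, length $8h+4k$ and $k$ diamonds. Its game proceeds in rounds.
Opponent may follow a $p$-transition, which gives a round of priority $p$. He may
instead follow an $\alpha_i$-transition, which proponent must answer with another
$\alpha_i$-transition; such a round has priority $0$.

\begin{theorem}\label{thm:lower}
Let $h>a\geq0$, $k\geq1$ and $n\geq4$. Every checker $\psi$ for $\phi_{h,k}$ of
level $a$ and size $m$ satisfies
\[
 \cert(\phi_{h,k},\psi,n)\ \geq\
 kn\bigl((1-a/h)\log n-\log\log n-7h\log(2hm)\bigr).
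\]
\end{theorem}

The proof takes up the rest of the paper. We first compare the bound with those
of Section~\ref{sec:games}.

\begin{corollary}
Consider checkers of size $n^{o(1)}$, which may depend on $n$.
\begin{enumerate}
\item For fixed $k\geq h>a\geq0$, the certificates of Theorem~\ref{thm:upper}
  for $\phi_{h,k}$ are within a factor $12+o(1)$ of the shortest possible at
  level $a$.
\item For all $a,k\geq1$ and $0<\varepsilon<1$ there is a formula with $k$
  diamonds for which checkers of level $a$ need more than
  $(1-\varepsilon)kn\log n$ bits for large $n$. The leading term in
  Proposition~\ref{prop:strategy} is thus optimal at every fixed level.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bound becomes $(1-a/h-o(1))kn\log n$. For the first claim use
$|\phi_{h,k}|\leq12k$. For the second take $h>a/\varepsilon$. \qed
\end{proof}

Fix $N\geq1$ and order $Z=\{0,\dots,N-1\}^h$ lexicographically.

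\begin{definition}
A \emph{counter system} has the \emph{core states} $Z$ and finitely many
\emph{side states}. Each side state $u$ has \emph{homes}
$\xi_1(u),\dots,\xi_k(u)\in Z$. For $y,z\in Z$, $1\leq\ell\leq h$ and
$1\leq i\leq k$, the transitions are
\begin{align*}
 z&\xrightarrow{2\ell}y &&\text{if } y|_\ell=z|_\ell,\\
 z&\xrightarrow{2\ell-1}y &&\text{if } y|_\ell=z|_\ell\text{ and }y_\ell<z_\ell,\\
 z&\xrightarrow{\alpha_i}u &&\text{if } z=\xi_i(u),\\
 u&\xrightarrow{\alpha_i}y &&\text{if } y\geq\xi_i(u).
\end{align*}
\end{definition}

Every core state satisfies $\phi_{h,k}$. Indeed, if proponent always returns to
the home that the play came from, then a round of priority $p$ from $z$ to $y$
has $z\sqsupseteq_py$, and (P2) applies.

\begin{example}
Let $h=2$, $k=1$ and $N=3$. A side state with home $(1,0)$ has six successors,
and all of them satisfy $\phi_{2,1}$. If proponent always answers with $(1,1)$,
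opponent returns to $(1,0)$ by action $1$ and wins. If she always answers with
$(2,0)$, he wins by action $3$. As observed in~\cite{HR}, remaining in the
winning set does not make a strategy winning.
\end{example}

We shall show that side states with the same label can have only about $N^a$
different $i$-th homes, out of the $N^h$ possible ones.

\subsection{Deceiving the checker}\label{sec:deceive}

Let $\psi$ be any formula graph of level $a<h$ and size $m$, and put
$M=(2a+1)m^2$. Suppose that $U,\lambda,z_0\models\psi$ for a counter system $U$
and a core state $z_0$. Take a measure $(W,\sigma,r)$ for $G(U,\lambda,\psi)$
with $(z_0,q_0)\in W$. Fix a label $\gamma$ and an index $i$ for which
\[
 H=\{\xi_i(u)\mid u\text{ is a side state with }\lambda(u)=\gamma\}
\]
is nonempty. For each $z\in H$ choose a side state $u_z$ with label $\gamma$ and
$\xi_i(u_z)=z$.

We build a system $U'$ in which copies of $u_z$ offer only the highest answers
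that the measure can afford. Using a measure to license additional moves is the
idea behind permissive strategies~\cite{BJW}.

\paragraph{Affordable answers.}
Call a diamond or box $q$ \emph{relevant} if its action is $\alpha_i$. Let $R$ be
its relation and $q'$ its successor. Define a partial function on $Z$ by
\[
 \delta_q(y)=r(y,q')\quad\text{if }(\gamma,\lambda(y))\in R
 \text{ and }(y,q')\in W .
\]
For relevant boxes and relevant diamonds, respectively, put
\begin{align*}
 \beta_q(x)&=\max\{\delta_q(y)\mid y\geq x\} &&(x\in Z),\\
 \Top_q(d,p)&=\max\{y\mid d\sqsupseteq_p\delta_q(y)\}
   &&(d\in\Nat^a,\ 0\leq p\leq2a).
\end{align*}
Here $y$ ranges over the domain of $\delta_q$. If the set is empty, $\beta_q(x)$
is the zero vector and $\Top_q(d,p)$ is undefined. Note that $x\leq x'$ implies
$\beta_q(x)\geq\beta_q(x')$.

A \emph{memory} is a pair $(x,c)\in H\times r(W)$. A vector $d$ is
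\emph{available} in it if $d=c$ or $d=\beta_q(x)$ for some relevant box $q$.

\paragraph{The system $U'$.}
We add to $U$ a new state $(s,x,c)$, labelled $\lambda(s)$, for each
$s\in Z\cup\{u_z\mid z\in H\}$ and each memory $(x,c)$. The extended labelling is
again called $\lambda$. There are four types of new transitions:
\begin{enumerate}
\item $(s,x,c)\xrightarrow{\alpha}t$ for every transition
  $s\xrightarrow{\alpha}t$ of $U$, unless $s$ is a side state and
  $\alpha=\alpha_i$;
\item $(z,x,c)\xrightarrow{p}(y,x,c)$ if $z\xrightarrow{p}y$ in $U$;
\item $(z,x,c)\xrightarrow{\alpha_i}(u_z,x,c)$ if $z\in H$;
\item $(u_z,x,c)\xrightarrow{\alpha_i}(y,z,\delta_q(y))$ if
  $y=\Top_q(d,p)\geq z$ for a relevant diamond $q$, a priority $p\leq2a$ and a
  vector $d$ available in $(x,c)$.
\end{enumerate}
Choose any $x_0\in H$ and put $s_0=(z_0,x_0,r(z_0,q_0))$.

\begin{lemma}\label{lem:accept}
$U',\lambda,s_0\models\psi$.
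\end{lemma}
\begin{proof}
Forgetting the memory maps transitions of $U'$ to transitions of $U$ and
preserves labels. So every move of $G(U',\lambda,\psi)$ projects to a move of
$G(U,\lambda,\psi)$.

While the play is at new states, proponent keeps a vector $d$ and a priority
$p$, initially $r(z_0,q_0)$ and $0$. On arrival at a position $((s,x,c),q)$ she
maintains the invariant
\[
 (s,q)\in W,\qquad d\text{ is available in }(x,c),\qquad d\sqsupseteq_pr(s,q).
\]
Before the next move she replaces $p$ by $\max(p,\Omega(q))$. By (P1) we then
have
\begin{equation}\label{eq:step}
 d\sqsupseteq_pr(w)\quad\text{for every move $(s,q)\to w$ consistent with
 $\sigma$.}
\end{equation}
We distinguish three cases.

Suppose that $s=u_z$ and $q=\may{\alpha_i,R}q'$. The strategy $\sigma$ moves to
some $(y_0,q')$ with $y_0\geq z$, and $d\sqsupseteq_p\delta_q(y_0)$ by
\eqref{eq:step}. Hence $y=\Top_q(d,p)$ exists and $y\geq z$. Proponent takes the
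transition to $(y,z,\delta_q(y))$, which $R$ permits because $\delta_q(y)$ is
defined. She puts $d'=\delta_q(y)=r(y,q')$.

Suppose that $s=u_z$ and $q=[\alpha_i,R]q'$. If opponent can move, he goes to a
state $(y,z,c')$ with $y\geq z$. This projects to a move from $W$, so
$\delta_q(y)$ is defined. Proponent puts $d'=\beta_q(z)$. This vector is available
in $(z,c')$ and is at least $r(y,q')$. Moreover, $d'=r(y_1,q')$ for some
$y_1\geq z$ to which opponent could have moved in $U$. So $d\sqsupseteq_pd'$ by
\eqref{eq:step}.

In both cases $d\sqsupseteq_pd'$ holds, and proponent restores the invariant by
\emph{resetting} $(d,p)$ to $(d',0)$.

In the remaining case she follows $\sigma$ if it is her turn, using a transition
of type~1 at a diamond. Whoever moves, the projected move is consistent with
$\sigma$. Either the memory is unchanged, and \eqref{eq:step} preserves the
invariant, or the play enters $U$ at a position in $W$, from where she follows
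$\sigma$ forever.

Proponent is never stuck and never reaches a failed test. An infinite play with
finitely many resets has a suffix that projects to a play from $W$ consistent
with $\sigma$, so she wins it. With infinitely many resets, the successive
vectors satisfy $d_0\sqsupseteq_{p_0}d_1\sqsupseteq_{p_1}\cdots$, where $p_j$ is
the largest priority in the corresponding stretch of the play. She wins by (P2).
\qed
\end{proof}

\subsection{Counting homes}

For $N\geq M$ and $0\leq\ell\leq h$ put
\[
 f(\ell,j)=\sum_{t=0}^{j}\binom{\ell}{t}(N-M)^tM^{\ell-t},
\]
with $0^0=1$ and $f(\ell,-1)=0$. This is monotone in $j$. For $j\geq0$ we have
$f(0,j)=1$ and, if $\ell\geq1$,
\begin{equation}\label{eq:pascal}
 f(\ell,j)=Mf(\ell-1,j)+(N-M)f(\ell-1,j-1).
\end{equation}

\begin{lemma}\label{lem:count}
If $N\geq M$ and $U',s_0\models\phi_{h,k}$, then $|H|\leq f(h,a)$.
\end{lemma}
\begin{proof}
Fix a positional winning strategy for $\phi_{h,k}$ on $U'$. We form a finite graph
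$\Gamma$ on triples $(z,x,c)$ with $z\in Z$. A transition of type~2 with action
$p$ is an edge of priority $p$. A transition of type~3, followed by the strategy's
answer of type~4, is an edge of priority $0$, which we name a \emph{call}. We keep
only the vertices reachable from $s_0$. Every infinite path in $\Gamma$ is even,
and every vertex with $z\in H$ has an outgoing call.

For each call fix a \emph{reason} $(q,p,o)$ that justifies its transition of
type~4. Here $q$ and $p$ are as in that rule. The entry $o$ is either the symbol
$\own$, meaning $d=c$, or a relevant box, meaning $d=\beta_o(x)$. There are at
most $M$ reasons.

\emph{Cells.} An \emph{$\ell$-cell}, for $0\leq\ell\leq h$, is a terminal strongly
connected component of the graph obtained from $\Gamma$ by deleting the edges of
priority above $2\ell$. Along the remaining edges $z|_\ell$ never decreases, so it
is constant on an $\ell$-cell $K$. Let $Z(K)$ be the set of all elements of $Z$
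with this prefix. We need three facts.
\begin{description}
\item[(C1)] Every $z\in Z(K)$ is the first component of a vertex of $K$.
\item[(C2)] If $K$ contains a call, then $x\in Z(K)$ for all $(z,x,c)\in K$.
\item[(C3)] If $\ell\geq1$, then $K$ contains $(\ell-1)$-cells
  $K_0,\dots,K_{N-1}$ with $z_\ell=t$ on $K_t$. The sets $Z(K_t)$ thus partition
  $Z(K)$ into increasing intervals.
\end{description}
Fact (C1) is trivial for $\ell=0$ and otherwise follows by taking an edge of
priority $2\ell$. For (C2), observe that only calls change $x$, and that a call
sets $x$ to the first component of its source. Every vertex of $K$ is reachable
within $K$ by a path that starts with a call.

For (C3), suppose that there is no $K_t$. By (C1), $K$ has a vertex with
$z_\ell=t$. From any such vertex, edges of priority at most $2\ell-2$ lead to an
$(\ell-1)$-cell inside $K$. There $z_\ell\geq t$, and hence $z_\ell>t$. An edge of
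priority $2\ell-1$ now leads to a vertex of $K$ with $z_\ell=t$ again. Repeating
this gives an infinite path that is not even, a contradiction.

\emph{The induction.} We prove by induction on $\ell$ that, for $0\leq j\leq a$,
\begin{equation}\label{eq:claim}
 \text{if $c|_j$ is constant on the $\ell$-cell $K$, then }
 |H\cap Z(K)|\leq f(\ell,j).
\end{equation}
For $\ell=0$ the set $Z(K)$ is a singleton. For $\ell\geq1$ take
$K_0,\dots,K_{N-1}$ from (C3). Call a reason $(q,p,o)$ \emph{rigid} if $o$ is a
box or $p\geq2j$.

Each rigid reason occurs in at most one $K_t$. Suppose that it occurs at a call
from $(z,x,c)\in K_t$ and at a call from $(z',x',c')\in K_{t'}$, where $t<t'$. Let
$d$ and $d'$ be the vectors used. Calls do not leave cells, so
$y=\Top_q(d,p)\in Z(K_t)$ is smaller than $y'=\Top_q(d',p)\in Z(K_{t'})$. If $o$ is
a box, then $x<x'$ by (C2), and so $d=\beta_o(x)\geq\beta_o(x')=d'$. Otherwise
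$d=c$, $d'=c'$ and $p\geq2j$, so that
$d|_{\lfloor p/2\rfloor}=d'|_{\lfloor p/2\rfloor}$. In either case
$d'\sqsupseteq_p\delta_q(y')$ implies $d\sqsupseteq_p\delta_q(y')$. This
contradicts the maximality of $y$.

Hence at most $M$ of the cells $K_t$ contain a call with a rigid reason. By
induction, each of them contributes at most $f(\ell-1,j)$ elements of $H$.

Consider any other $K_t$. If $j=0$, all reasons are rigid. Then $K_t$ has no call,
and $H\cap Z(K_t)$ is empty by (C1). If $j\geq1$, every call in $K_t$ replaces $c$
by a vector $c'$ with $c\sqsupseteq_pc'$ for some $p<2j$. So $c|_{j-1}$ never
increases along the edges of $K_t$, and it is constant by strong connectivity. In
both cases $K_t$ contributes at most $f(\ell-1,j-1)$ elements. Now
\eqref{eq:claim} follows from \eqref{eq:pascal} and the monotonicity of $f$.

Finally, apply \eqref{eq:claim} with $j=a$ to any $h$-cell $K$. Here $Z(K)=Z$, and
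$c|_a$ is the empty vector. \qed
\end{proof}

\begin{proposition}\label{prop:homes}
Let $\psi$ be a checker for $\phi_{h,k}$ of level $a<h$ and size $m$ that accepts a
labelled counter system at a core state. Then, for each $i$, side states with a
common label have at most $F=2^hM^{h-a}N^a$ different $i$-th homes.
\end{proposition}
\begin{proof}
If $N<M$, then $|Z|\leq F$. Otherwise, Lemma~\ref{lem:accept} and soundness give
$U',s_0\models\phi_{h,k}$, and Lemma~\ref{lem:count} gives
$|H|\leq f(h,a)\leq F$. \qed
\end{proof}

\subsection{Counting certificates}

A certificate may give all $n$ states different labels, so
Proposition~\ref{prop:homes} cannot be applied to a single system of this size. We
apply it to the union of many systems that share a certificate.

\begin{proof}[of Theorem~\ref{thm:lower}]
We may assume that $b=\cert(\phi_{h,k},\psi,n)$ is finite. We may also assume
$m\log n\leq n$, since the bound is negative otherwise. Put
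\[
 N=\bigl\lfloor(n/(m\log n))^{1/h}\bigr\rfloor .
\]
Split $\{1,\dots,n\}$ into a copy of $Z$ and a set $D$ of $n'=n-N^h$ side states,
and fix $z_0\in Z$. Each of the $N^{hkn'}$ maps $\xi:D\to Z^k$ defines a counter
system $T_\xi$ in which $z_0$ satisfies $\phi_{h,k}$. From a set of at most $2^b$
labellings choose $\lambda_\xi$ with $T_\xi,\lambda_\xi,z_0\models\psi$. Take a
measure $(W_\xi,\sigma_\xi,r_\xi)$ for $G(T_\xi,\lambda_\xi,\psi)$ from
Lemma~\ref{lem:measure}.

Each position at a core state either lies outside $W_\xi$ or carries one of
$(mn+1)^a$ values. These are at most $n^{2h}$ possibilities, and there are
$mN^h\leq n/\log n$ such positions. So $(W_\xi,r_\xi)$ has at most $2^{2hn}$
possible restrictions to the core. Consequently there is a set $\mathcal{F}$ of
maps with
\begin{equation}\label{eq:many}
 |\mathcal{F}|\geq N^{hkn'}\,2^{-b-2hn}
\end{equation}
on which both this restriction and the labelling $\lambda_\xi=\lambda$ are
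constant.

Glue the systems $T_\xi$, $\xi\in\mathcal{F}$, along their common core. The result
is a counter system $U$ with side states $(\xi,u)\in\mathcal{F}\times D$, where
$(\xi,u)$ has homes $\xi(u)$ and label $\lambda(u)$. The sets $W_\xi$ and the
functions $r_\xi$ agree on the core, so they combine to a set $W$ and a function
$r$. Let proponent follow $\sigma_\xi$ at the side states from $T_\xi$, and one fixed
$\sigma_{\xi'}$ with $\xi'\in\mathcal{F}$ at the core. Each move of opponent in $U$
is a move in some $T_\xi$. We therefore obtain a measure, and $\psi$ accepts $U$ at
$z_0$.

For fixed $u\in D$, the states $(\xi,u)$ all have the same label. By
Proposition~\ref{prop:homes}, $\xi_i(u)$ takes at most $F$ values as $\xi$ ranges
over $\mathcal{F}$. Hence $|\mathcal{F}|\leq F^{kn'}$. Put
\[
 E=\log(N^h/F)=(h-a)\log(N/M)-h .
\]
Since $N^hE\leq N^h\log n\leq n$, comparison with \eqref{eq:many} gives
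\[
 b\ \geq\ kn'E-2hn\ \geq\ kn(E-1-2h).
\]
Rounding down loses at most a factor $2$ in $N$, so
\[
 E\ \geq\ (1-a/h)\log n-\log\log n-\log m-h\log M-2h .
\]
As $M\leq(2hm)^2$, we have $1+\log m+h\log M+4h\leq7h\log(2hm)$, and the theorem
follows. \qed
\end{proof}

Without labels, the same construction separates the levels of the $\mu$-calculus.

\begin{corollary}
A formula of level $a<h$ and length $m$ disagrees with $\phi_{h,1}$ on a system
with at most $(2hm)^{O(h)}$ states.
\end{corollary}
\begin{proof}
Let $N=M+1$, and let $U$ have one side state for each home in $Z$. Give all states
the same label, so that $H=Z$. If the formula fails at a core state of $U$, we are
done. Otherwise it holds at $s_0$ in $U'$ by Lemma~\ref{lem:accept}. Since
$|H|=N^h>f(h,a)$, Lemma~\ref{lem:count} shows that $\phi_{h,1}$ fails there. The
system $U'$ has at most $2N^h+4mN^{3h}$ states. \qed
\end{proof}

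That the levels differ is the known theorem of~\cite{Bradfield,Lenzi,Arnold}, where
finer classes than our levels are separated. Unlike the proofs
in~\cite{Bradfield,Arnold}, the argument above uses no diagonalisation and stays
within finite systems throughout.

\begin{thebibliography}{99}

\bibitem{AF}
M.~Ajtai and R.~Fagin.
Reachability is harder for directed than for undirected finite graphs.
\emph{J. Symbolic Logic}, 55(1), 1990.

\bibitem{Arnold}
A.~Arnold.
The $\mu$-calculus alternation-depth hierarchy is strict on binary trees.
\emph{Theoretical Informatics and Applications}, 33:329--339, 1999.

\bibitem{BJW}
J.~Bernet, D.~Janin, and I.~Walukiewicz.
Permissive strategies: from parity games to safety games.
\emph{Theoretical Informatics and Applications}, 36(3), 2002.

\bibitem{Bradfield}
J.~C. Bradfield.
The modal mu-calculus alternation hierarchy is strict.
\emph{Theoretical Computer Science}, 195:133--153, 1998.

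\bibitem{Comin}
C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{CDF}
W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski, R.~Lazi\'c, and P.~Parys.
Universal trees grow inside separating automata: quasi-polynomial lower bounds for
parity games. In \emph{SODA}, 2019.

\bibitem{EJ}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.

\bibitem{FH}
L.~Feuilloley and J.~Hirvonen.
Local verification of global proofs. In \emph{DISC}, 2018.

\bibitem{GM}
E.~N. Gilbert and E.~F. Moore.
Variable-length binary encodings.
\emph{Bell System Technical Journal}, 38(4), 1959.

\bibitem{GS}
M.~G\"o\"os and J.~Suomela.
Locally checkable proofs in distributed computing.
\emph{Theory of Computing}, 12, 2016.

\bibitem{HR}
M.~Hofmann and H.~Rue{\ss}.
Certification for $\mu$-calculus with winning strategies. arXiv:1401.1693, 2014.

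\bibitem{JaninLenzi}
D.~Janin and G.~Lenzi.
Relating levels of the mu-calculus hierarchy and levels of the monadic hierarchy.
In \emph{LICS}, 2001.

\bibitem{Jurdzinski}
M.~Jurdzi\'nski.
Small progress measures for solving parity games. In \emph{STACS}, 2000.

\bibitem{JL}
M.~Jurdzi\'nski and R.~Lazi\'c.
Succinct progress measures for solving parity games. In \emph{LICS}, 2017.

\bibitem{KMV}
C.~Kupke, J.~Marti, and Y.~Venema.
Size matters in the modal $\mu$-calculus. arXiv:2010.14430, 2020.

\bibitem{Lenzi}
G.~Lenzi.
A hierarchy theorem for the $\mu$-calculus. In \emph{ICALP}, 1996.

\bibitem{Namjoshi}
K.~S. Namjoshi.
Certifying model checkers. In \emph{CAV}, 2001.

\end{thebibliography}

\end{document}
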